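# RECURSIVE APPROXIMATIONS OF LINEAR SIZE FOR THIN-PLATE SPLINE AND MATÉRN REGRESSION ON EVERY DESIGN IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In several dimensions, smoothing splines and Matérn models lead to dense matrices. We prove that each positive definite matrix $H$ of the following kinds has a sparse approximate triangular factor:

- the precision matrix of Matérn observations, with arbitrary independent measurement errors;
- the matrix of normal equations of a thin-plate or Matérn smoother. Its unknowns are the function values and, when the penalty controls them, the first derivatives.

If $H$ has order $n$, there are an ordering of the variables and a triangular matrix $L$ with at most $C\varepsilon^{-C}n$ non-zero entries such that $(1-\varepsilon)H\le L'L\le(1+\varepsilon)H$. The constant depends only on the dimension $K$ and on the order $s>K/2$ of the penalty. Nothing is assumed about the spacing of the design or the size of the error variances.

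Some designs require $n/(4\varepsilon^2)$ entries, and the statement is false for infinitely smooth stationary fields with a spectral density. The theorem is one of existence: the cost of finding $L$ is not bounded here.

## 1. INTRODUCTION

Consider the regression

$$y_i=F^0(x_i)+e_i\qquad(i=1,\dots,N)\tag{1.1}$$

at fixed points $x_i\in\mathbb R^K$, and the estimator that minimizes

$$\sum_{i=1}^N\sigma_i^{-2}[y_i-F(x_i)]^2+J(F),\tag{1.2}$$

where $J$ is a quadratic roughness penalty. The smoothing parameter is absorbed in the $\sigma_i$. The standard penalties give the thin-plate splines of DUCHON (1977) and kriging with a Matérn covariance. For the cubic spline on the line, the problem reduces to a banded system whatever the design (REINSCH (1967)). For $K\ge2$ the matrices are dense.

PINHEIRO (1991) replaced $J$ by a weighted sum of squared Taylor remainders between neighbouring points. His unknowns are the values and gradients at the design points, and his estimator is generalized least squares (GLS) in a system of short linear equations. He regarded this system as a discrete version of the spline and compared the two by simulation. This raises a question. Can a GLS model with a bounded number of coefficients per unknown reproduce the multivariate spline on every design, and can it be solved by substitution, as on the line?

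Triangular models of this sort are widely used in spatial statistics (VECCHIA (1988), DATTA *et al* (2016)). GEOGA and O'NEIL (2026) use them to precondition polyharmonic splines. The closest guarantee is that of SCHÄFER, KATZFUSS and OWHADI (2021), who obtain factors with $O(N\log^K(N/\varepsilon))$ entries. Their theorem concerns noiseless values of fields defined by elliptic operators of integer order, and its constants depend on how evenly the points are spread. For graph Laplacians, LEE, PENG and SPIELMAN (2015) obtain triangular factors of linear size and constant accuracy. Their argument uses diagonal dominance, which spline matrices lack.

A related question arises in extension theory. FEFFERMAN, ISRAEL and LULI (2014) asked whether a Sobolev trace norm can be expressed, up to a constant, by $O(N)$ functionals that each involve boundedly many points. For second order spaces in the plane, see the recent preprint *Planar Sobolev Extension and Trace* (2026). A quadratic formula of this type gives a sparse matrix, but a sparse matrix may have only dense exact triangular factors.

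We show that approximate triangular factors of linear size exist for every design, in every fixed dimension and at every fixed accuracy. Fractional Matérn smoothness, unequal measurement errors and first derivatives are covered. Section 2 states the theorem and reduces it to three lemmas, which are proved in Appendices A to C. Section 3 gives the GLS interpretation. Section 4 contains the lower bounds.

## 2. THE APPROXIMATION THEOREM

**Assumption (A1):** $s>K/2$, and $J$ is one of

$$\text{(M)}\quad J(F)=\int(\tau^2+|\zeta|^2)^s|\hat F(\zeta)|^2d\zeta\qquad(s\text{ real},\ \tau>0),$$

$$\text{(T)}\quad J(F)=\sum_{|a|=s}\frac{s!}{a!}\int|\partial^aF|^2dx\qquad(s\text{ an integer}).$$

The integrals are over $\mathbb R^K$ and the Fourier transform is unitary.

A *variable* is a functional $\mathcal L_i$ together with a noise level $\sigma_i\ge0$. The functional is either a value $F(x_i)$ or, if $s>1+K/2$, a first partial derivative at $x_i$. A finite set of variables is a *list* if:

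1) derivatives are noiseless;

2) the noiseless functionals are distinct;

3) each derivative is accompanied by the noiseless value at the same point.

A list defines the quadratic form

$$T(f)=\inf\{J(F)+|e|^2:\ \mathcal L_iF+\sigma_ie_i=f_i\ \text{for all }i\}.\tag{2.1}$$

We identify forms with symmetric matrices and order them in the usual way.

**Assumption (A2):** $H$ is positive definite of order $n$. It is obtained from the matrix $T$ of a list by deleting the rows and columns of a subset, possibly empty, that is itself a list.

There are two main examples.

- In case (M), take the $N$ observations as the list and delete nothing. Then $H=(\Theta+\operatorname{diag}\sigma_i^2)^{-1}$, where $\Theta$ is the Matérn covariance matrix of smoothness $\nu=s-K/2$.
- In either case, list the noisy observations, the noiseless values and, optionally, the gradients. Delete the observations. Then $H$ is the matrix of normal equations of (1.2) for these unknowns, that is, their posterior precision.

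**Theorem 2.1:** *Assume (A1)-(A2) and let $0<\varepsilon\le1/2$. There are an ordering of the variables and a lower triangular matrix $L$, with at most $C\varepsilon^{-C}n$ non-zero entries, such that*

$$(1-\varepsilon)H\le L'L\le(1+\varepsilon)H.\tag{2.2}$$

*The constant $C$ depends only on $K$ and $s$.*

The first step is an interpolation result for functions of variable smoothness. Fix an integer $m$ and exponents $0<\alpha\le\beta<m$ and $\gamma\ge0$. Let $r_t=\kappa^t$ for $t=0,1,\dots$, where $\kappa=2^{-j_0}$ is chosen in Appendix A and depends only on $K$ and $m$. Let $\omega_t$ be positive functions with

$$\omega_t(x)\le(1+|x-x'|/r_t)^\gamma\omega_t(x'),\qquad\kappa^\beta\le\omega_{t+1}(x)/\omega_t(x)\le\kappa^\alpha.\tag{2.3}$$

Take finitely many points $x_i$ with tolerances $\rho_i\ge0$, the points of tolerance zero being distinct. A sequence $u=(u_t)$ of $C^m$ functions *fits $f$ on the index set $S$ with bound $\mu$* if

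$$|\partial^au_t|\le\mu\,\omega_tr_t^{-|a|}\quad(|a|\le m,\ t\ge0),\qquad\Big|\sum_tu_t(x_i)-f_i\Big|\le\mu\rho_i\quad(i\in S).$$

Let $\|f\|_S$ be the infimum of such $\mu$.

**Lemma 2.2:** *There is a linear map $f\mapsto u$ such that $u$ fits $f$ on all indices with bound $C\max_{|S|\le k}\|f\|_S$. Here $k$ and $C$ depend only on $K,m,\alpha,\beta,\gamma$.*

Such finiteness principles are due to SHVARTSMAN (1987) for the Zygmund class and to FEFFERMAN (2005, 2009) for Hölder classes. See SHVARTSMAN (2009) for the problem in Zygmund classes of higher order. The local order of our weights may cross several integers, so we give a full proof.

Say that a quadratic form has *width $k$* if it is a sum of squares of linear forms, each in at most $k$ variables.

**Lemma 2.3:** *Under (A1), for every list and every $0<\delta<1$ there is a form $B$ of width at most $C\delta^{-C}$ with $T\le B\le(1+\delta)T$. Here $C=C(K,s)$.*

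For an index set $A$, let $H_A$ be the form obtained by minimizing $H$ over the coordinates outside $A$.

**Lemma 2.4:** *Let $H$ be positive definite. Let $\mathcal A$ be a family of index sets, containing the full set, whose non-empty members $A$ satisfy:*

*(a) $A$ has a subset of at least $|A|/2$ elements, any part of which can be removed without leaving $\mathcal A$;*

*(b) for each $0<\delta<1$, some matrix $B$ with at most $C_1\delta^{-C_1}|A|$ non-zero entries satisfies $H_A\le B\le(1+\delta)H_A$.*

*Then the conclusion of Theorem 2.1 holds, with $C$ depending only on $C_1$.*

To obtain the theorem, we check these two conditions. Let $\mathcal A$ consist of the sets that form a list together with the deleted variables. Only noiseless values accompanied by a derivative cannot be removed. Such a derivative lies in $A$, because the deleted variables form a list. This gives (a).

The matrix $H_A$ is a principal submatrix of the form (2.1) of the shorter list, so it inherits Lemma 2.3. By BATSON, SPIELMAN and SRIVASTAVA (2012), every sum $B$ of squares of linear forms on $\mathbb R^A$ has a reweighted subsum of $O(|A|/\delta^2)$ terms lying between $B$ and $(1+\delta)B$. Applying both results with $\delta/3$ gives (b), and Theorem 2.1 follows.

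## 3. INTERPRETATION AS A RECURSIVE GLS MODEL

The form $|Lf|^2$ is the GLS criterion of the system

$$f_i=\sum_{j<i}b_{ij}f_j+v_i,\qquad b_{ij}=-L_{ij}/L_{ii},\qquad V(v_i)=L_{ii}^{-2},\tag{3.1}$$

with uncorrelated disturbances. On average, each equation has at most $C\varepsilon^{-C}$ regressors.

Under (3.1), the variance of every linear combination is between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$ times its variance under the covariance $H^{-1}$. This includes averages over the whole sample and high order differences of nearly coincident points. Once $L$ is known, simulating from (3.1) or applying $(L'L)^{-1}$ takes $O(\varepsilon^{-C}n)$ operations.

For point estimation, take distinct $x_i$ and let $T_0$ be the form of the noiseless values. The spline fit with smoothing parameter $\lambda>0$ is $\hat f=(I+\lambda T_0)^{-1}y$.

**Corollary 3.1:** *Assume (A1), uncorrelated errors of mean zero and equal variance, and $0<\varepsilon\le1/5$. There is a matrix $B$ with $O(\varepsilon^{-C}N)$ non-zero entries such that $\tilde f=(I+\lambda B)^{-1}y$ has the following properties.*

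*1) Over any ball $J(F^0)\le R^2$, its maximum mean squared error, summed over the design, is at most $(1+\varepsilon)^2$ times that of $\hat f$.*

*2) In case (T), it is unbiased for polynomials of degree less than $s$.*

*3) Given $B$ and the factor $L$ of $I+\lambda T_0$, which do not depend on $y$, it is computed to relative error $\delta\le1/2$, in the norm of $I+\lambda B$, with $O(\varepsilon^{-C}N\log(1/\delta))$ operations.*

*Proof.* Lemma 2.3 and sparsification give $T_0\le B\le(1+\varepsilon)T_0$. The two matrices have the same kernel, which proves 2).

Their ordered eigenvalues satisfy $t_i\le b_i\le(1+\varepsilon)t_i$. Hence the total variance, proportional to $\sum(1+\lambda b_i)^{-2}$, does not increase. The squared bias is at most

$$(1+\varepsilon)R^2\max_i\frac{\lambda^2b_i}{(1+\lambda b_i)^2}\le(1+\varepsilon)^2R^2\max_i\frac{\lambda^2t_i}{(1+\lambda t_i)^2}.$$

The right side is $(1+\varepsilon)^2$ times the maximum squared bias of $\hat f$. This proves 1).

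For 3), the iteration $f\leftarrow f+(L'L)^{-1}[y-(I+\lambda B)f]$ contracts by a factor at most $2\varepsilon/(1-\varepsilon)\le1/2$. ∎

## 4. REPEATED OBSERVATIONS AND INFINITE SMOOTHNESS

The logarithmic dependence on $\varepsilon$ known for evenly spread noiseless designs cannot hold in general. Finite smoothness is also necessary.

**Proposition 4.1:** *(a) In case (M), let $n$ observations be taken at one point, with noise variance equal to the variance of the field. If $\varepsilon\le1/2$ and $\log(n+1)\le\varepsilon^2n$, every triangular $L$ satisfying (2.2) has at least $n/(4\varepsilon^2)$ non-zero entries.*

*(b) Let a non-zero stationary field have a spectral density with all moments finite. For every $n$ and $c\ge1$ there are $n$ points with the following property. If $H$ is the precision matrix of the field at these points, then in any ordering every lower triangular $L$ with $c^{-1}H\le L'L\le cH$ has $n(n+1)/2$ non-zero entries.*

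*Proof.* (a) After scaling, $H^{-1}=I+\iota\iota'$, where $\iota$ is a vector of ones. Put $G=LH^{-1}L'$. Its eigenvalues $g_i$ lie in $[1-\varepsilon,1+\varepsilon]$.

If row $i$ of $L$ has $k_i$ non-zero entries, then $G_{ii}\ge L_{ii}^2(1+1/k_i)$, since $1+1/k_i$ is the prediction variance given $k_i-1$ other observations. Also $\det G=(n+1)\prod L_{ii}^2$. Therefore

$$\sum_i\frac1{2k_i}-\log(n+1)\le\sum_i\log G_{ii}-\log\det G\le\sum_i(g_i-1-\log g_i)\le\varepsilon^2n.$$

The Cauchy-Schwarz inequality gives $\sum k_i\ge n/(4\varepsilon^2)$.

(b) Take collinear points with spacing $h\to0$. Divided differences converge in mean square to multiples of the derivatives along the line, and these are linearly independent. So the prediction variance of one value from $p$ others is of exact order $h^{2p}$.

With $G$ as above, $G_{ii}\le c$. Moreover, $L_{ii}^2$ times the prediction variance given all predecessors is a Cholesky pivot of $G$, hence at least $1/c$. If row $i$ omitted a predecessor, a ratio of order $h^{-2}$ would be at most $c^2$. This is false for small $h$. ∎

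## 5. CONCLUDING REMARKS

Up to any fixed relative error, the sparse recursive structure of splines on the line persists in every fixed dimension and on every design.

The proof uses a minimax argument, gives large constants, and does not select nearest neighbours as regressors. A fast construction of $L$ is left open. So is the exact power of $1/\varepsilon$, which is at least two.

## APPENDIX A

### Proof of Lemma 2.2

We choose polynomials along nested sequences of balls and then average over these sequences. The use of Helly's theorem and of an induction on sets of monomials comes from FEFFERMAN (2005). The division in (ii) is the classical one of Grauert and Hironaka. The averaging is in the spirit of LEE and NAOR (2005).

Let $V$ be the space of polynomials of degree less than $m$, and $D=\dim V$. The sign $\lesssim$ hides constants depending on $K,m,\alpha,\beta,\gamma$. Two small constants, first $\eta$ and then $\kappa$, are chosen in terms of $K$ and $m$ alone.

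**(i) Paths.** A *path* is a sequence $z_0,z_1,\dots$ with $|z_t-z_i|\le\kappa r_i$ for $i\le t$. Until (v), fix a path and write $\omega_t=\omega_t(z_t)$.

For $P=\sum P_a(x-z_t)^a$, put $|P|_t=\sum|P_a|r_t^{|a|}$. Write $|P|_t^{<d}$ and $|P|_t^{\ge d}$ for the parts of this sum with $|a|<d$ and $|a|\ge d$. Consecutive norms are comparable, and so are consecutive weights.

Let $\mathcal T_tu\in V$ be the Taylor polynomial at $z_t$ of $u_{\le t}=u_0+\dots+u_t$. Since $\beta<m$, we have $\sum_{i\le t}\omega_ir_i^{-m}\lesssim\omega_tr_t^{-m}$. So if $u$ has bound $\mu$, then for $|x-z_t|\le r_t$ and $|a|\le m$,

$$|\partial^a(u_{\le t}-\mathcal T_tu)(x)|\lesssim\mu\omega_tr_t^{-|a|},\qquad|\mathcal T_tu-\mathcal T_{t-1}u|_t\lesssim\mu\omega_t.\tag{a.1}$$

Define

$$\Delta(i,t)=\sum_{i<j\le t}\{P:|P|_j\le\omega_j\},\qquad\delta_d(i,t)=\sum_{i<j\le t}\omega_jr_j^{-d}.$$

Each $P\in\Delta(i,t)$ has $|\partial^aP(z_t)|\lesssim\delta_{|a|}(i,t)$. Consequently

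$$|P|_t^{\ge d}\lesssim\delta_d(i,t)r_t^d,\qquad|\partial^aP(z_t)|r_i^{|a|}\lesssim\delta_d(i,t)r_i^d\quad(|a|\le d).\tag{a.2}$$

Let $[f,P]_t^S$ be the infimum of the $\mu$ for which some $u$ fits $f$ on $S$ with bound $\mu$ and $|\mathcal T_tu-P|_t\le\mu\omega_t$. Let $[f,P]_{t,\ell}$ be its maximum over $|S|\le(D+1)^\ell$. These are seminorms in $(f,P)$, and norms in $P$ when $f=0$. By (a.1), $[f,P]_{t+1,\ell}\lesssim[f,P]_{t,\ell}$.

We use Helly's theorem in the following form. Suppose convex subsets of $V$, indexed by $S$, shrink as $S$ grows and are non-empty for $|S|\le(D+1)^\ell$. Then those with $|S|\le(D+1)^{\ell-1}$ have a common point.

**(ii) Frames.** Put $R=64D^2$, $\langle a\rangle=\sum_la_lm^{l-1}$ and $G_0=\{1,\dots,(2D^2)^D\}$. For $g\in G_0$, say that $b$ *leads* $P\ne0$ at time $t$ if, in the norm

$$\sum_a|P_a|r_t^{|a|}R^{-g\langle a\rangle},\tag{a.3}$$

the terms with $a\ne b$ add up to at most one quarter of the term $b$. The norms (a.3) are comparable to $|\cdot|_t$, with constants depending only on $K$ and $m$.

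Given a set $\mathcal B$ of multi-indices of order less than $m$, let $W\subset V$ be spanned by the monomials not divisible by any $x^b$ with $b\in\mathcal B$. This space is translation invariant. A *frame of index $\ell$* on a time interval $(i_0,i_1]$ consists of $\mathcal B$, a set $G\subset G_0$ with $|G|\ge(2D^2)^{\dim W}$, and polynomials $p_{b,t}$ such that, for each $b\in\mathcal B$,

$$b\text{ leads }p_{b,t}\text{ at time }t\text{ for all }g\in G,\qquad[0,p_{b,t}]_{t,\ell}\le1,\qquad\sum_t\frac{\omega_t}{|p_{b,t}|_t}\le1.\tag{a.4}$$

**Claim 1.** *Given such a frame, let $i_0\le i<t\le i_1$, $|S|\le(D+1)^\ell$ and $[f,P]_i^S\le1$. Then some $u$ fits $f$ on $S$ with bound $C$ and satisfies*

$$\mathcal T_tu-P\in W\cap C\Delta(i,t),\qquad\operatorname{dist}_j(\mathcal T_ju-P,W)\lesssim\omega_j\quad(i\le j\le t),$$

*where the distance is taken in $|\cdot|_j$.*

*Proof.* Put $z=z_t$ and fix $g\in G$. For $i<j\le t$, expand $p_b=p_{b,j}$ around $z$ in place of $z_j$. If $\kappa$ is small, $b$ still leads, with one half in place of one quarter.

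A monomial $(x-z)^a\notin W$ is therefore a scalar multiple of some $(x-z)^{a-b}p_b$, plus a remainder of at most half its norm (a.3), taken at scale $r_j$ and centre $z$. Discard terms of degree at least $m$ and iterate. Every $Q\in V$ then has a decomposition

$$Q=w+\sum_bq_bp_b\pmod{(x-z)^a,\ |a|\ge m},\qquad w\in W,\quad|q_b|_j|p_b|_j\lesssim|Q|_j.\tag{a.5}$$

Let $\theta$ be a cutoff at scale $r_j$, equal to one near $z$ and supported in $|x-z_j|\le r_j$. Choose $v$ fitting $0$ on $S$ with bound 2 and $|\mathcal T_jv-p_b|_j\le2\omega_j$. Transfer $\theta$ times a polynomial of norm $O(\omega_j)$ from $v_{j+1}$ to $v_j$, so that the Taylor polynomial of $v_{\le j}$ at $z$ is exactly $p_b$. Form the sequence

$$(0,\dots,0,\ \theta q_bv_{\le j},\ \theta q_bv_{j+1},\ \theta q_bv_{j+2},\dots),\tag{a.6}$$

whose first non-trivial term is at level $j$. That term has bound $O(|Q|_j/\omega_j)$, by (a.1) and $\omega_j\le|p_b|_j$. The later terms and the misfit on $S$ have bound $O(|q_b|_j)$.

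Start with $u$ witnessing $[f,P]_i^S<2$, and treat $j=i+1,\dots,t$ in turn. At the first step, let $Q$ be the Taylor polynomial at $z$ of $u_{\le j}-P$. At later steps, let it be that of $u_j$. Subtract the sequences (a.6) from $u$. The Taylor polynomial of $u_{\le j}$ at $z$ then lies in $P+W$, and later steps do not change it.

Let $\mu_j$ bound the misfit and the levels from $j$ on, just before step $j$. Then $|Q|_j\lesssim\mu_j\omega_j$, the new level $j$ has bound $O(\mu_j)$, and we may take

$$\mu_{j+1}=\mu_j\Big(1+C\sum_b\omega_j/|p_{b,j}|_j\Big).$$

By (a.4) the product is bounded. The claim follows from (a.1). ∎

**(iii) The selection statement.**

**Claim 2.** *There is $h$, depending only on $K$, $m$ and $\dim W$, with the following property. Given a frame of index $\ell\ge h$, there are $q_t\in P+W$ for $i_0\le t\le i_1$, linear in $(f,P)$, with $q_{i_0}=P$ and*

$$|q_t-q_{t-1}|_t\lesssim\omega_t,\qquad[f,q_t]_{t,\ell-h}\lesssim1\qquad\text{whenever }[f,P]_{i_0,\ell}\le1.\tag{a.7}$$

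*The linear map giving $q_t$ uses the path and the frame only up to time $t$.*

We use induction on $\dim W$. If $W=0$, take $q_t=P$ and apply Claim 1. Suppose $W\ne0$.

From now on, $(f,P)$ ranges over $[f,P]_{i_0,\ell}\le1$. Call a sequence in $P+W$ *admissible* if it is linear in $(f,P)$, uses only the past, and satisfies (a.7) with an index $\ell-O(1)$. All losses of index depend only on $K$ and $m$.

We first construct reference polynomials. For $w\in W$, define a seminorm $[f,P,w]^*_{t,l}$ in the same way as $[f,P+w]_{t,l}$, with the added requirement

$$\operatorname{dist}_j(\mathcal T_ju-P,W)\le\mu\omega_j\qquad(i_0\le j\le t).$$

Claim 1 and Helly's theorem give $\inf_w[f,P,w]^*_{t,\ell-1}\lesssim1$.

An Auerbach basis and the Hahn-Banach theorem give a linear projection $\Pi$, of norm at most $D$ for this seminorm, onto the triples $(0,0,w)$. Define $w_t$ by $(0,0,w_t)=-\Pi(f,P,0)$. Then $(f,P,w_t)=(I-\Pi)(f,P,w)$ for every $w$, so $w_t$ attains the infimum up to a factor $1+D$. Put $P_t=P+w_t$, taking $w_{i_0}=0$.

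Fix a large constant $C_0$ and let

$$\Gamma_t^l=\{P+w:\ w\in W,\ [f,P,w]^*_{t,l}<C_0\}.$$

Then

$$P_t\in\Gamma_t^{\ell-1},\qquad\Gamma_t^l\subset\Gamma_i^{l-1}+C\Delta(i,t)\quad(i_0\le i\le t).\tag{a.8}$$

For the inclusion, take for each $S$ a witness $u$ and the point of $P+W$ nearest to $\mathcal T_iu$. Then apply (a.1) and Helly's theorem.

**(iv) Runs.** A *run of order $d$* from time $i$ is an admissible sequence with $q_i=P_i$. It either continues to $i_1$, or stops at a time $t^*\ge i$ and *reports* a polynomial $p\in W\setminus\{0\}$. Both $t^*$ and $p$ are determined by the past and do not depend on $(f,P)$. They must satisfy

$$[0,p]_{t^*,\ell-O(1)}\lesssim1,\qquad|p|_{t^*}^{<d}\ge\eta|p|_{t^*},\qquad|Q-q_{t^*}|_{t^*}\lesssim|p|_{t^*}\quad(Q\in\Gamma_{t^*}^{\ell-1-d}).\tag{a.9}$$

A run of order $m$ may stop at once and report a maximizer of $|p|_i$ on $\{p\in W:[0,p]_{i,\ell-1-m}\le1\}$. A run of order 0 cannot report, so such a run from $i_0$ proves Claim 2. It remains to build runs of order $d$ from runs of order $d+1$.

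*A report enlarges the frame.* Let $(t^*,p)$ be a report of order $d+1$. Call $\Lambda^*=|p|_{t^*}r_{t^*}^{-d}$ its *strength*, and let $\pi(x-z_{t^*})$ be the homogeneous part of $p$ of degree $d$. For $t>t^*$, Claim 1 and Helly's theorem give

$$p_t\in W\cap(p+C\Delta(t^*,t)),\qquad[0,p_t]_{t,\ell-O(1)}\lesssim1.$$

Suppose that

$$\delta_d(t^*,t)\le8\varepsilon_0\Lambda^*.\tag{a.10}$$

Moving the centre from $z_{t^*}$ to $z_t$ changes the coefficients of $p$, measured at scale $r_{t^*}$, by at most $C(K,m)\kappa|p|_{t^*}$. Also $r_t/r_{t^*}\le\kappa$. Choose $\kappa$ small in terms of $\eta$, and then $\varepsilon_0$ small in terms of the constants obtained so far. By (a.2) and (a.9),

$$|p_t|_t\ge\tfrac\eta2\Lambda^*r_t^d,\qquad|p_t-\pi(\cdot-z_t)|_t^{\ge d}\le\eta^2\Lambda^*r_t^d.\tag{a.11}$$

Call $t$ *bad* if $|p_t|_t^{<d}\ge\eta|p_t|_t$. If $t$ is not bad, then $|p_t-\pi(\cdot-z_t)|_t\le3\eta|p_t|_t$, and in particular $\pi\ne0$.

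The integers $\langle a\rangle$ are distinct. So two non-zero terms $|\pi_a|R^{-g\langle a\rangle}$ have a ratio strictly between $R^{-1/2}$ and $R^{1/2}$ for at most one $g$. Remove these values of $g$, at most $D^2/2$ in all. On some remaining set $G'$ with $|G'|\ge|G|/(2D)$, one fixed term $b$ is then at least eight times the sum of the others.

If $\eta$ is small, $b$ leads $p_t$ for all $g\in G'$ whenever $t$ is not bad. Moreover $x^b\in W$, and (a.10)-(a.11) give $\sum_t\omega_t/|p_t|_t\le16\varepsilon_0/\eta$.

Hence, for small $\varepsilon_0$, adjoining $b$ and a fixed multiple of $p_t$ gives a frame with a smaller $W$. It is valid on any interval after $t^*$ that satisfies (a.10) and contains no bad time. By the induction hypothesis, an admissible sequence can be *continued* over such an interval. Each continuation costs a constant factor and a bounded loss of index.

*The construction.* To keep these costs from accumulating, we repeatedly replace the current sequence by a fresh one. Follow a run of order $d+1$ until it reports. Then begin a *period*, with that report as *active report* and its strength as *gauge* $\Lambda$.

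A period starting at time $t_0$ uses two sequences:

- $q^{\rm old}$ is the current output, continued by the active report;
- $q^{\rm new}$ is a new run of order $d+1$ from $P_{t_0}$. If it reports, it too is continued by the active report.

Put

$$\chi_t=\Big(1-\frac{\delta_d(t_0,t)}{\varepsilon_0\Lambda}\Big)_+.$$

Call $t>t_0$ *large* if $\omega_t>\varepsilon_0\Lambda r_t^d$. If $t$ is large, or else bad for the active report, hold both sequences at their previous values. Otherwise advance them.

Let $\mathcal D_t$ be the supremum of $|Q-q_t^{\rm old}|_t$ and $|Q-q_t^{\rm new}|_t$ over all $(f,P)$ and all $Q\in\Gamma_t^{\ell-1-d}$. These differences lie in $W$ and are bounded in the norm $[0,\cdot]_{t,\ell-O(1)}$, so $\mathcal D_t$ is finite. We verify below that each difference $p'$ satisfies

$$|p'|_t^{\ge d}\le C_2(\Lambda r_t^d+\omega_t).\tag{a.12}$$

Use the first of the following rules that applies.

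1) If $\mathcal D_t>4C_2(\Lambda r_t^d+\omega_t)$, output $\chi_{t-1}q_t^{\rm old}+(1-\chi_{t-1})q_t^{\rm new}$. Stop, and report a difference of norm greater than $\mathcal D_t/2$.

2) If $t$ is large, output $P_t$ and restart the whole construction.

3) If $t$ is bad, repeat the previous output. Stop and report $p_t$.

4) Otherwise output $\chi_tq_t^{\rm old}+(1-\chi_t)q_t^{\rm new}$. The period ends if $\chi_t=0$.

When a period ends, keep following $q^{\rm new}$ if it has not reported, as at the start of the construction. If it has reported, with strength $\Lambda'$, begin another period with gauge $\max(\Lambda',\Lambda/2)$. The new report becomes active if $\Lambda'\ge\Lambda/2$. Otherwise the old one stays active.

*Verification.* Apart from a final large step, a period has $\delta_d(t_0,t)\le2\varepsilon_0\Lambda$. By induction over periods, two facts hold at the start of each one.

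- The active report has $\Lambda^*\ge\Lambda$ and $\delta_d(t^*,t_0)\le8\varepsilon_0\Lambda^*-4\varepsilon_0\Lambda$.
- The current output comes from a run that reported at a time $t_1\le t_0$, with strength at most $\Lambda$ and $\delta_d(t_1,t_0)\le4\varepsilon_0\Lambda$. It has been continued at most once.

The first fact gives (a.10) whenever it is used. The second shows that each run is continued at most twice, so the constants and the losses of index stay bounded.

By (a.8), and (a.9) for order $d+1$, each of $Q$, $P_{t_0}$, $q_t^{\rm old}$ and $q_t^{\rm new}$ lies in

$$q^{\rm old}_{t_1}+\{P':|P'|_{t_1}\le C\Lambda r_{t_1}^d\}+C\Delta(t_1,t),$$

where $q^{\rm old}_{t_1}$ is the last value of that run. Together with (a.2), this proves (a.12).

Under rule 1), (a.12) shows that at least half the norm of the report lies in degrees below $d$. The rest of (a.9) follows from the definition of $\mathcal D_t$.

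Under the other rules, $\mathcal D_t\lesssim\Lambda r_t^d+\omega_t$. In rule 2) the jump is therefore $O(\omega_t/\varepsilon_0)$. In rule 3), (a.11) gives $\mathcal D_t\lesssim|p_t|_t$, hence (a.9). In rule 4) the change of weights contributes

$$|\chi_t-\chi_{t-1}|\,|q_t^{\rm old}-q_t^{\rm new}|_t\lesssim\frac{\omega_t}{\varepsilon_0\Lambda r_t^d}\,\Lambda r_t^d\lesssim\omega_t.$$

Every output is either $P_t$ or a convex combination of admissible values. No decision depends on $(f,P)$ or on the future. We have built a run of order $d$, and Claim 2 is proved.

**(v) Averaging over paths.** Apply Claim 2 with $\mathcal B=\emptyset$, $G=G_0$, $i_0=0$, $P=0$ and $\ell=h$. Put $k=(D+1)^h$ and suppose $\max_{|S|\le k}\|f\|_S\le1$. Then $[f,0]_{0,h}\lesssim1$. We obtain polynomials $q_t=q_t^{z_0,\dots,z_t}$, linear in $f$, for all paths.

For each $t$, take a smooth non-negative partition of unity $(\varphi_{t,z})_z$ indexed by a grid. Let $\varphi_{t,z}$ be supported in $|x-z|\le\kappa r_t/2$, with $\sum_z|\partial^a\varphi_{t,z}|\lesssim r_t^{-|a|}$. Define

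$$F_t(x)=\sum_{z_0,\dots,z_t}\Big[\prod_{j\le t}\varphi_{j,z_j}(x)\Big]q_t^{z_0,\dots,z_t}(x).$$

Only paths contribute, and $F_0=0$. The difference $u_t=F_t-F_{t-1}$ is the same sum with $q_t-q_{t-1}$ in place of $q_t$.

In Leibniz's formula the undifferentiated factors sum to one. Hence

$$\sum_{z_0,\dots,z_t}\Big|\partial^a\prod_{j\le t}\varphi_{j,z_j}\Big|\lesssim\Big(\sum_{j\le t}r_j^{-1}\Big)^{|a|}\lesssim r_t^{-|a|},$$

and (a.7) gives $|\partial^au_t(x)|\lesssim\omega_t(x)r_t^{-|a|}$.

Finally, use (a.7) with $S=\{i\}$, together with (a.1) and $\alpha>0$. On each contributing path, $|q_t(x_i)-f_i|\lesssim\rho_i+\omega_t(x_i)$. Average and let $t\to\infty$. ∎

## APPENDIX B

### Proof of Lemma 2.3

The majorant and minimax steps follow the pattern of weighted factorization arguments (RUBIO DE FRANCIA (1984)). The sampling step is Maurey's (PISIER (1981)).

Until (v), assume case (M) and a list of $n$ values. By rescaling the points and the noise levels, take $\tau=1$.

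**(i) Coordinates.** Let $(\psi_Q)$ be the real inhomogeneous wavelet basis of MEYER (1992). Each index $Q$ has a level $j\ge0$ and a position $x_Q\in2^{-j}\mathbb Z^K$. The functions $g_Q=(1-\Delta)^{-s/2}\psi_Q$ form an orthonormal basis for $J$, with dual functions $\tilde g_Q=(1-\Delta)^{s/2}\psi_Q$. With $\nu=s-K/2$, for every $a$ and $l$,

$$|\partial^ag_Q(x)|\lesssim\frac{2^{j(|a|-\nu)}}{(1+2^j|x-x_Q|)^l},\qquad|\tilde g_Q(x)|\lesssim\frac{2^{j(\nu+K)}}{(1+2^j|x-x_Q|)^l}.\tag{b.1}$$

All moments of $\tilde g_Q$ vanish when $j\ge1$.

Add one noise coordinate for each variable, and define the surjection $\Phi:\ell^2\to\mathbb R^n$ by

$$(\Phi c)_i=\sum_Qc_Qg_Q(x_i)+\sigma_ic_i.$$

Then $T(f)=\min\{\|c\|^2:\Phi c=f\}$.

**(ii) One majorant.** Let $c\in\ell^2$ be strictly positive. Take $\alpha=\nu/2$, $\beta=s+1$, $\gamma=1+K/2$ and $m=\lceil s\rceil+2$. Writing $j'$ for the level of $Q'$, set

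$$w_j(x)^2=\sum_{Q'}\left[\frac{c_{Q'}2^{-j'\nu}\min\{2^{\alpha(j'-j)},2^{\beta(j'-j)}\}}{(1+2^{\min(j,j')}|x-x_{Q'}|)^\gamma}\right]^2.$$

These functions are bounded. Since $\alpha+\gamma\le\beta$, the weights $\omega_t=w_{j_0t}$ satisfy (2.3).

Put $\bar c_Q=2^{j\nu}w_j(x_Q)$, $\bar c_i=c_i$ and $\rho_i=\sigma_ic_i$. Then $\bar c\ge c$. The contribution of $Q'$ to the sum of the $\bar c_Q^2$ at level $j$ is $O(c_{Q'}^22^{-\nu(j'-j)})$ for $j\le j'$, and $O(c_{Q'}^24^{-(j-j')})$ for $j>j'$. So $\|\bar c\|\lesssim\|c\|$.

Two estimates link sequences of functions with coefficients.

First, let $|b|\le\bar c$. Group the series $\sum b_Qg_Q$ by the levels $j_0t\le j<j_0(t+1)$. By (b.1), the resulting sequence fits $\Phi b$ with bound $C$.

Conversely, let $u$ have bound 1. Then

$$\Big|\int u_t\tilde g_Q\Big|\lesssim\bar c_Q\times\begin{cases}2^{-\alpha(j_0t-j)}&\text{if }j_0t\ge j,\\2^{-(m-\beta)(j-j_0t)}&\text{if }j_0t<j.\end{cases}$$

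The first line uses the size of $u_t$. The second uses Taylor's formula and the vanishing moments. So $\sum u_t$ has coefficients $O(\bar c_Q)$. It equals its wavelet series, since these coefficients determine a tempered distribution.

From now on $Q$ also ranges over the noise coordinates. By the first estimate and duality,

$$\|f\|_S\lesssim\max\{\xi'f:\ \operatorname{supp}\xi\subset S,\ \langle|\Phi^*\xi|,\bar c\rangle\le1\}.$$

Lemma 2.2 and the second estimate give a linear map $U$ with $\Phi U=I$ and $|(Uf)_Q|\lesssim\bar c_Q\max_{|S|\le k}\|f\|_S$. By the bipolar theorem, its rows can be written as

$$U_Q=\sum_{|S|\le k}\xi_{Q,S},\qquad\operatorname{supp}\xi_{Q,S}\subset S,\tag{b.2}$$

in such a way that the non-negative matrix

$$M_{QQ'}=\sum_S|(\Phi^*\xi_{Q,S})_{Q'}|\tag{b.3}$$

satisfies $M\bar c\lesssim\bar c$. In particular $\|Mc\|\le C\|c\|$. A non-zero $c\ge0$ has a strictly positive majorant of comparable norm, so the same conclusion holds for it.

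**(iii) All majorants at once.** Let $\mathcal X$ be the closed affine space of square summable families $(\xi_{Q,S})$ as in (b.2) with $\Phi U=I$.

Finitely many columns of $\Phi$ span $\mathbb R^n$. The corresponding columns of $M$ control $\sum|\xi_{Q,S}|^2$, with a constant that may depend on the design. In particular, the families of (ii) belong to $\mathcal X$. For $c\ge0$, the function $\|Mc\|^2$ is convex and continuous on $\mathcal X$.

Take non-negative unit vectors $c^1,\dots,c^p$ and probabilities $\pi_1,\dots,\pi_p$. Apply (ii) to $c=(\sum\pi_l(c^l)^2)^{1/2}$, defined coordinatewise. By Minkowski's inequality,

$$\sum_l\pi_l\|Mc^l\|^2\le\|Mc\|^2\le C^2.$$

Since the $\pi_l$ are arbitrary, separation of convex sets in $\mathbb R^p$ gives one element of $\mathcal X$ with $\max_l\|Mc^l\|^2\le2C^2$.

Thus the closed convex sets $\{\|Mc\|^2\le2C^2\}$, indexed by unit vectors $c\ge0$, have the finite intersection property. One finite intersection is bounded, hence weakly compact. So they have a common point. We fix this family, for which $\|M\|\le C(K,s)$.

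**(iv) From a constant to $1+\delta$.** The operator $Z=I-U\Phi$ is a projection onto $\mathcal N=\ker\Phi$, and $|Z|\le I+M$ entrywise. Put $c_1=(1+\|M\|)^2$ and $Y=I-ZZ^*/c_1$.

The operator $Y$ is the identity on $\mathcal N^\perp$. On $\mathcal N$ it has norm at most $1-1/c_1$, because $\|Z^*c\|\ge\|c\|$ there. The component of $Uf$ in $\mathcal N^\perp$ has squared norm $T(f)$, and $\|Uf\|^2\le c_1T(f)$. So for some $p=O(\log(2/\delta))$,

$$T(f)\le\|Y^pUf\|^2\le(1+\delta/2)T(f).\tag{b.4}$$

Replace $\xi_{Q,S}$ by $\sum_{Q'}(Y^p)_{QQ'}\xi_{Q',S}$, and let $M$ now denote the corresponding matrix (b.3). The entrywise absolute value of $Y$ has norm at most 2, so $\|M\|\le C2^p\le C\delta^{-C}$.

For any strictly positive $v_0\in\ell^2$, the vector

$$v=\sum_{l\ge0}(2\|M\|^2)^{-l}(M^*M)^lv_0$$

is strictly positive and satisfies $M^*Mv\le2\|M\|^2v$.

For each $Q$ with $(Mv)_Q>0$, draw $S$ with probability $\langle|\Phi^*\xi_{Q,S}|,v\rangle/(Mv)_Q$. Let $X_Q$ be $\xi_{Q,S}$ divided by this probability. The remaining rows are zero. Then $E(X_Q'f)=(Y^pUf)_Q$. If $\Phi c=f$, the Cauchy-Schwarz inequality gives

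$$\sum_QE(X_Q'f)^2\le\sum_Q(Mv)_Q\sum_{Q'}M_{QQ'}\frac{c_{Q'}^2}{v_{Q'}}\le2\|M\|^2\|c\|^2.$$

Let $\bar X_Q$ be the mean of $l=\lceil4\|M\|^2/\delta\rceil$ independent copies, and set $B(f)=\sum_QE(\bar X_Q'f)^2$. Then

$$\|Y^pUf\|^2\le B(f)\le\|Y^pUf\|^2+\tfrac\delta2T(f).$$

Grouping terms by their supports shows that $B$ has width $kl$. With (b.4), this proves the lemma for values in case (M).

**(v) Derivatives and case (T).** The forms of a given width make up a closed cone. Indeed, such a form is a sum of non-negative matrices indexed by finitely many supports, and each summand is bounded by the sum.

In case (M), replace each derivative by a noiseless value at a nearby point, and take the difference quotient as a new coordinate. This at most doubles the width. As the step tends to zero, the Gram matrix of the variables converges to that of the original list, which is non-singular. The inverse matrices converge too, and the lemma passes to the limit.

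In case (T), let $T_\tau$ be the form of case (M) with the same $s$. Then

$$T(f)=\lim_{\tau\to0}\ \min_{\deg P<s}T_\tau(f-\mathcal LP).\tag{b.5}$$

The right side is at least $T(f)$, since penalty (M) dominates penalty (T). For the converse, test functions are dense for the seminorm (T) (see HAJŁASZ and KAŁAMAJSKA (1995)). After polynomials are added, this convergence implies convergence of the $\mathcal L_i$. The remaining small misfit is removed with fixed test functions and noise coordinates. On test functions, (M) tends to (T).

It remains to check the width after the minimization in (b.5). Write the approximant of $T_\tau$ as $|Af|^2$, with rows of $A$ in at most $k'$ variables. Let the $q$ columns of $X$ be a basis of $\{A\mathcal LP:\deg P<s\}$. By the Cauchy-Binet formula,

$$\min_\theta|Af-X\theta|^2=\frac1{\det(X'X)}\sum_{|I|=q+1}\det([X\ \ Af]_I)^2,$$

where $I$ ranges over sets of rows. This form has width $(q+1)k'$, and $q$ is bounded in terms of $K$ and $s$. Let $\tau\to0$. ∎

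## APPENDIX C

### Proof of Lemma 2.4

The block elimination is modelled on LEE, PENG and SPIELMAN (2015). We use two approximations at each level. A coarse one selects the block and gives a starting value, and a finer one corrects it. We may assume that $\varepsilon$ is small.

**(i) Choice of the blocks.** Let $A_1$ be the full index set. At level $j$, apply (b) to $A=A_j$ with accuracies $\varepsilon$ and $\delta=\varepsilon/j$. Call the resulting matrices $B^0$ and $B$.

Discard the variables whose row in either matrix has more than eight times the corresponding bound on the average number of non-zero entries. At least $|A|/4$ of the removable variables remain. A greedy choice among them gives a set $E$ with

$$|E|\ge\theta|A|,\qquad\theta=\varepsilon^{C_1}/(32C_1),$$

such that $\Omega=B^0_{EE}$ is diagonal. Put $A_{j+1}=A\setminus E$. Then $|A_j|\le ne^{-\theta(j-1)}$, and the process ends with the empty set.

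**(ii) Sparse regressions.** Write $\|v\|_j^2=H_A(v)$. Fix the coordinates in $A_{j+1}$. Let $u$, $u^0$ and $\bar u$ minimize $H_A$, $B^0$ and $B$, respectively, over the coordinates in $E$.

For $e=\bar u-u$, the normal equations give

$$\|e\|_j^2\le e'Be=-e'(B-H_A)u\le\delta\|e\|_j\|u\|_j.$$

So $\|\bar u-u\|_j\le\delta\|u\|_j$. Likewise $\|u^0-u\|_j\le\varepsilon\|u\|_j$.

Starting from $u^0$, iterate

$$u_E^{p+1}=u_E^p-\Omega^{-1}(Bu^p)_E.$$

The eigenvalues of $\Omega^{-1}B_{EE}$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. So the distance to $\bar u$, in the norm of $\Omega$, is multiplied by at most $\varepsilon$ at each step. With $p=\lceil\log j/\log(1/\varepsilon)\rceil$,

$$\|u^p-u\|_j\le(4\varepsilon/j)\|u\|_j.\tag{c.1}$$

Because $\Omega$ is diagonal, each coordinate of $u^p$ is a linear form in at most $k_j=[C(j/\varepsilon)^C]^{p+1}$ of the fixed coordinates.

**(iii) The factor.** Given $f$, carry out (ii) with the coordinates in $A_{j+1}$ equal to those of $f$. Define the rows of $L$ indexed by $E$ through

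$$(Lf)_E=\Omega^{1/2}(f_E-u_E^p).$$

If the blocks are ordered from the last to the first, $L$ is lower triangular.

Successive minimization gives $H(f)=\sum_j\|f_{A_j}-u\|_j^2$, and $\|u\|_j^2\le H(f)$ at every level. By (c.1) and the triangle inequality,

$$\Big|\Big(\sum_j\|f_{A_j}-u^p\|_j^2\Big)^{1/2}-H(f)^{1/2}\Big|\le4\varepsilon\Big(\sum_jj^{-2}\Big)^{1/2}H(f)^{1/2}\le6\varepsilon H(f)^{1/2}.$$

The quantity $|Lf|^2$ lies between $\sum_j\|f_{A_j}-u^p\|_j^2$ and $1+\varepsilon$ times this sum. This is (2.2) with a constant multiple of $\varepsilon$.

**(iv) The count.** We have $\log j\le C\log(1/\varepsilon)+\log(1+\theta j)$. Hence

$$\log k_j\le C\,\frac{[\log(1/\varepsilon)+\log j]^2}{\log(1/\varepsilon)}\le C\log(1/\varepsilon)+C\log^2(1+\theta j).$$

The number of non-zero entries of $L$ is therefore at most

$$\sum_j(1+k_j)|A_j|\le C\varepsilon^{-C}n\sum_je^{-\theta(j-1)+C\log^2(1+\theta j)}\le C\varepsilon^{-C}\theta^{-1}n.$$

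Rescaling $\varepsilon$ completes the proof. ∎
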